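# Streaming Updates of Matrix Square Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single low-rank perturbation changes the square root of a positive definite matrix by a matrix of low numerical rank. Applications, however, usually involve a long sequence of perturbations, which cannot be stored. We give a deterministic one-pass algorithm that keeps $O(r/\epsilon)$ vectors and determines, at any time, a rank $r$ correction to the square root whose nuclear norm error is within a factor $1+\epsilon$ of the best possible. The initial matrix is arbitrary, and the guarantee depends neither on its condition number nor on the number of updates. We then determine the memory that deterministic algorithms need for every operator monotone function, for both updates and downdates. The inverse square root turns out to be harder than the square root. At condition number $\kappa$ it costs an extra factor $\kappa^{1/2}$. Randomization reduces this factor to $\kappa^{1/3}$ in high dimension, and no further.

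## 1 Introduction

Many algorithms in data science start from a simple positive definite matrix $A$, for example a diagonal one, and add an outer product for every gradient or sample they see. To precondition, whiten or sample, they need a root or an inverse root of the accumulated matrix $B=A+\sum_i z_iz_i^T$.

Shmueli, Drineas and Avron (2022) showed that after one low-rank perturbation the correction $\Delta=B^{1/2}-A^{1/2}$ has geometrically decaying singular values, and they approximated it by solving a Riccati equation. They also applied their method repeatedly, to track the preconditioner of the Shampoo optimizer. The observed error stayed small, but the stored correction gained columns at every step, and the decay bound says nothing once the number of updates reaches the dimension. This raises two questions. Can a correction of fixed size remain competitive with the truncated SVD of the exact correction over a stream of any length? For which matrix functions is this possible?

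In this paper we answer the first question affirmatively, and we settle the second for operator monotone functions. Our algorithm stores at most $\ell$ vectors and one scalar $\delta$. They define a matrix $X$ such that, at all times and for all $r<\ell$,

$$
0\preceq \Delta-X\preceq\delta I,\qquad \delta\le\frac{1}{\ell-r}\sum_{j>r}\sigma_j(\Delta).
$$

This is the guarantee that Frequent Directions would give if it were fed the exact increments of $\Delta$, with the same constant. Those increments are not available, since each depends on the whole past. The result also holds for $x^p$, $0<p\le1$, and for $\log x$ (Theorem 7).

For a general operator monotone $f$, we show that the deterministic memory requirement is governed by a single number. For updates it is $\sup_{x\le y}xf'(x)/(yf'(y))$, and for downdates it is $\sup_{x\le y}f'(x)/f'(y)$ (Theorems 9, 10 and 14). For updates of inverse roots we also find the randomized requirement (Theorems 11 and 15). In the four cases studied by Shmueli et al., the number of vectors needed for error $\frac{\epsilon}{r}\sum_{j>r}\sigma_j(\Delta)$ is of order $r/\epsilon$ times the following factor, until it reaches the dimension $n$.

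| Task | Deterministic | Randomized |
|---|---|---|
| Updating the square root | $1$ | $1$ |
| Updating the inverse square root | $\kappa^{1/2}$ | $\kappa^{1/3}$ (for large $n$) |
| Downdating the square root | $\kappa^{1/2}$ | not determined |
| Downdating the inverse square root | $\kappa^{3/2}$ | not determined |

Here all spectra lie in an interval $[a,b]$, and $\kappa=b/a$.

### 1.1 Related Work

Work on updating matrix functions has concentrated on a single perturbation. Bernstein and Van Loan (2000) treat rational functions exactly. Beckermann, Kressner and Schweitzer (2018) and Beckermann et al. (2021) give polynomial and rational Krylov methods. Fasi, Higham and Liu (2023) give formulas for square roots of perturbations of a scaled identity. In all of these, as in Shmueli et al. (2022), storage grows with the total rank of the perturbation.

The closest algorithm to ours is Frequent Directions (Liberty, 2013; Ghashami et al., 2016). It solves our problem for $f(x)=x$, and Ghashami et al. prove that its memory is optimal. We borrow its shrinking step and the idea of charging the error to discarded trace. It has been used to approximate preconditioners when $A$ is a multiple of the identity (Luo et al., 2019; Feinberg et al., 2023). For $A=0$, Persson and Kressner (2023) and Persson, Meyer and Musco (2025) transfer low-rank approximation guarantees through operator monotone functions.

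These results do not give our bound for general $A$. Sketching $\sum_i z_iz_i^T$ and then applying a perturbation bound for the square root can lose a factor $\kappa^{1/2}$. Our algorithm instead shrinks in a metric that depends on $A$ and moves with the error accumulated so far. We are not aware of earlier memory lower bounds that capture the dependence on $f$.

## 2 Preliminaries

### 2.1 Notation and Basic Definitions

Matrices are real, and $\preceq$ is the positive semidefinite order. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ we write

$$
\|X\|_{(r)}=\sum_{j\le r}\sigma_j(X),\qquad \tau_r(X)=\sum_{j>r}\sigma_j(X),
$$

and $[X]_r$ is its rank $r$ truncated SVD. Thus $\tau_r(X)$ is the smallest nuclear norm error of a rank $r$ approximation. We use Weyl's inequalities freely. In particular, $0\preceq X\preceq Y$ implies $\tau_r(X)\le\tau_r(Y)$.

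### 2.2 Operator Monotone Functions

A function $f:(0,\infty)\to\mathbb R$ is *operator monotone* if $0\prec X\preceq Y$ implies $f(X)\preceq f(Y)$. Examples are $x^p$ and $-x^{-p}$ for $0<p\le1$, and $\log x$. By Löwner's theorem (Bhatia, 1997, Chapter V), $f$ is operator monotone exactly when it extends analytically to the upper half-plane with nonnegative imaginary part. Equivalently,

$$
f(x)=f(1)+\omega(x-1)+\int_{[0,\infty)}\Big(\frac1{1+t}-\frac1{x+t}\Big)d\nu(t)\tag{1}
$$

for some $\omega\ge0$ and a positive measure $\nu$.

Throughout, $f$ is operator monotone and nonconstant, and $\varphi(x)=xf'(x)$. Since $f'(x)=\omega+\int(x+t)^{-2}d\nu(t)$, we have

$$
0<f'(y)\le f'(x)\le (y/x)^2f'(y)\qquad(x\le y).\tag{2}
$$

For an interval $J\subseteq(0,\infty)$ with nonempty interior, possibly unbounded, define

$$
K_{+}=\sup_{\substack{x,y\in J\\ x\le y}}\frac{\varphi(x)}{\varphi(y)},\qquad
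K_{-}=\sup_{\substack{x,y\in J\\ x\le y}}\frac{f'(x)}{f'(y)}.
$$

For $x^p$ and $\log x$ we have $K_+=1$ on every interval. On $J=[a,b]$ with $\kappa=b/a$, the function $x^p$ has $K_-=\kappa^{1-p}$, while $-x^{-p}$ has $K_+=\kappa^p$ and $K_-=\kappa^{1+p}$.

### 2.3 Problem Statement

Following Shmueli et al., we write $\alpha=+1$ for updates and $\alpha=-1$ for downdates. Correspondingly, $K_\alpha$ means $K_+$ or $K_-$.

**Problem 1.** We are given $f$, $J$, $\alpha$, a positive definite $A\in\mathbb R^{n\times n}$, an integer $r\ge1$ and $0<\epsilon\le1$. The columns of $Z\in\mathbb R^{n\times k}$ arrive one at a time, and $k$ is not known in advance. The spectra of $A$ and of $B=A+\alpha ZZ^T$ are promised to lie in $J$. With $\Delta=\alpha(f(B)-f(A))\succeq0$, determine after one pass a matrix $X$ such that

$$
\|\Delta-X\|_2\le\frac{\epsilon}{r}\,\tau_r(\Delta).
$$

The matrix $A$ is read-only and is not charged to the memory, and $X$ may be represented implicitly. Upper bounds count real numbers in exact arithmetic, while lower bounds count bits. When we say that they match, we mean up to the word length. We do not treat streams that mix updates and downdates.

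Our deterministic algorithms have one-sided error. The next lemma, with $\delta=\epsilon\tau_r(\Delta)/r$, shows that truncating their output gives a rank $r$ correction that is optimal up to a factor $1+\epsilon$ in the nuclear norm.

**Lemma 2.** *If $0\preceq X\preceq\Delta\preceq X+\delta I$, then*

$$
\|\Delta-[X]_r\|_*\le\tau_r(\Delta)+r\delta,\qquad \|\Delta-[X]_r\|_2\le\sigma_{r+1}(\Delta)+\delta .
$$

*Proof.* The matrix $\Delta-[X]_r$ is positive semidefinite, so its nuclear norm is $\operatorname{tr}\Delta-\|X\|_{(r)}$. Now use $\sigma_j(X)\ge\sigma_j(\Delta)-\delta$. Its spectral norm is at most $\delta+\sigma_{r+1}(X)\le\delta+\sigma_{r+1}(\Delta)$. ∎

## 3 Invariants for Streamed Corrections and Error Analysis

In this section $\alpha=+1$. Our algorithm splits $ZZ^T=SS^T+R$, keeps the thin matrix $S$, and forgets $R$. The difficulty is deciding what may be forgotten. For the square root, a small update in an eigendirection of $A$ with eigenvalue $\lambda$ matters in proportion to $\lambda^{-1/2}$, whereas large updates matter equally in all directions. We therefore let the weights change with the current error level.

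Let $\psi$ be a positive operator monotone function, and let $g$ satisfy $g'=1/\psi$. Since $\psi$ is concave, $g$ increases to infinity, so we can define

$$
\Phi_s(x)=g^{-1}(g(x)+s),\qquad s\ge0 .
$$

This is the flow of the differential equation $\dot x=\psi(x)$. The main example is $\psi(x)=2\sqrt x$, for which $g(x)=\sqrt x$ and $\Phi_s(A)=(A^{1/2}+sI)^2$.

**Lemma 3.** *For every $s\ge0$, the function $x\mapsto\Phi_s(x)-x$ is operator monotone.*

*Proof.* By the convergence of Euler's method, $\Phi_s$ is the pointwise limit, as $m\to\infty$, of the $m$-fold composition of $x\mapsto x+(s/m)\psi(x)$. Sums, compositions and pointwise limits preserve operator monotonicity, so $\Phi_s$ is operator monotone. Hence so is $\Phi_s(x)-x=\int_0^s\psi(\Phi_u(x))\,du$. ∎

Fix an integer $\ell\ge1$. We call a pair $(R,\delta)$, with $R\succeq0$ and $\delta\ge0$, *admissible* if

$$
A+R\preceq\Phi_\delta(A)\qquad\text{and}\qquad \operatorname{tr}g(A+R)-\operatorname{tr}g(A)\ge\ell\delta .\tag{3}
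$$

The first condition limits the error caused by forgetting $R$. The second certifies that the true correction is spread over at least $\ell$ directions at that error level. The pair $(0,0)$ is admissible, and the next lemma shows how to forget more. Its proof uses a trace comparison familiar from work on strongly subadditive functions (Audenaert, Hiai and Petz, 2010).

**Lemma 4.** *Let $(R,\delta)$ be admissible, let $\eta>0$, and set $N=\Phi_{\delta+\eta}(A)-\Phi_\delta(A)\succ0$. If $0\preceq R'\preceq N$ and $\operatorname{tr}(N^{-1}R')\ge\ell$, then $(R+R',\delta+\eta)$ is admissible.*

*Proof.* For $0\le u\le1$ we have

$$
A+R+uR'\preceq\Phi_\delta(A)+uN .
$$

The case $u=1$ is the first condition in (3). The function $g'=1/\psi$ reverses the semidefinite order, so

$$
\begin{aligned}
\operatorname{tr}g(A+R+R')-\operatorname{tr}g(A+R)
&=\int_0^1\operatorname{tr}\big(g'(A+R+uR')R'\big)\,du\\
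&\ge\operatorname{tr}\Big(\int_0^1g'(\Phi_\delta(A)+uN)\,du\;R'\Big).
\end{aligned}
$$

The matrices $\Phi_\delta(A)$ and $N$ commute. The last integral therefore equals

$$
N^{-1}\big(g(\Phi_{\delta+\eta}(A))-g(\Phi_\delta(A))\big)=\eta N^{-1}.
$$

Thus the trace in (3) increases by at least $\ell\eta$. ∎

**Theorem 5.** *Suppose that $\psi f'\le1$ on $J$ and to the right of $J$, and that $\psi f'\ge1/K$ on $J$. Let $ZZ^T=SS^T+R$ with $(R,\delta)$ admissible, and set $X=f(A+SS^T)-f(A)$. Then*

$$
0\preceq X\preceq\Delta\preceq X+\delta I,\qquad (\ell/K-r)\,\delta\le\tau_r(\Delta)\quad\text{for all }r\ge0 .
$$

*Proof.* For $x\in J$ we have $\frac{d}{ds}f(\Phi_s(x))=(\psi f')(\Phi_s(x))\le1$, and hence

$$
f(\Phi_\delta(x))\le f(x)+\delta.\tag{4}
$$

Let $\tilde B=A+SS^T$, so that $A\preceq\tilde B\preceq B$. By (3) and Lemma 3,

$$
B=\tilde B+R\preceq\tilde B+\big(\Phi_\delta(A)-A\big)\preceq\tilde B+\big(\Phi_\delta(\tilde B)-\tilde B\big)=\Phi_\delta(\tilde B).\tag{5}
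$$

Applying $f$ and using (4) gives $f(A)\preceq f(\tilde B)\preceq f(B)\preceq f(\tilde B)+\delta I$. This is the first claim.

For the second, let $Y=f(A+R)-f(A)$. Then $0\preceq Y\preceq\Delta$, and $Y\preceq\delta I$ by (3) and (4). Let $\lambda_i\le\mu_i$ be the ordered eigenvalues of $A$ and $A+R$. They lie in $J$, where $f'\ge g'/K$, so

$$
\operatorname{tr}Y=\sum_i\big(f(\mu_i)-f(\lambda_i)\big)\ge\frac1K\sum_i\big(g(\mu_i)-g(\lambda_i)\big)\ge\frac{\ell\delta}{K}.
$$

Therefore $\tau_r(\Delta)\ge\tau_r(Y)\ge\ell\delta/K-r\delta$. ∎

## 4 Algorithms

All our algorithms are built on the following procedure.

> **Algorithm 1.** Inputs: $A$, $\psi$, $\ell$. Start with $S$ empty and $\delta=0$. For each arriving vector $z$:
>
> 1. Set $S\gets[S,z]$. If $\operatorname{rank}S<\ell$, replace $S$ by a matrix with fewer than $\ell$ columns and the same $SS^T$, and go to the next vector.
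> 2. For $\eta>0$ let $N(\eta)=\Phi_{\delta+\eta}(A)-\Phi_\delta(A)$ and $G(\eta)=S^TN(\eta)^{-1}S$. Find $\eta$ with $\lambda_{\min}(G(\eta))=1$.
> 3. Compute orthonormal eigenpairs $(\lambda_j,v_j)$ of $G(\eta)$. Replace $S$ by the matrix whose columns are $\sqrt{1-1/\lambda_j}\,Sv_j$, for those $j$ with $\lambda_j>1$.
> 4. Set $\delta\gets\delta+\eta$.

**Lemma 6.** *Algorithm 1 is well defined, and $S$ never has more than $\ell$ columns. After each vector, $(ZZ^T-SS^T,\delta)$ is admissible, where $Z$ holds the vectors seen so far.*

*Proof.* In step 2, $S$ has $\ell$ independent columns. The continuous function $\lambda_{\min}(G(\eta))$ tends to $\infty$ as $\eta\to0$ and to $0$ as $\eta\to\infty$. So the required $\eta$ exists, and step 3 removes a column.

Write $N=N(\eta)$. Step 3 decreases $SS^T$ by

$$
R'=\sum_j\min(1,1/\lambda_j)\,Sv_jv_j^TS^T .
$$

The vectors $N^{-1/2}Sv_j$ are orthogonal, with squared norms $\lambda_j$. The nonzero eigenvalues of $N^{-1/2}R'N^{-1/2}$ are therefore $\min(\lambda_j,1)$. It follows that $0\preceq R'\preceq N$ and

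$$
\operatorname{tr}(N^{-1}R')=h(\eta):=\sum_j\min(\lambda_j,1).\tag{6}
$$

Here $h(\eta)=\ell$, so Lemma 4 applies. ∎

For $\psi\equiv1$, Algorithm 1 is Frequent Directions. In that case $N(\eta)=\eta I$, and $R=ZZ^T-SS^T$ satisfies

$$
0\preceq R\preceq\delta I,\qquad\operatorname{tr}R=\ell\delta.\tag{7}
$$

### 4.1 Updating ($\alpha=1$) roots and the logarithm

**Theorem 7.** *Let $f(x)=x^p$ with $0<p\le1$, or $f(x)=\log x$. Run Algorithm 1 with $\psi=1/f'$, and let $X=f(A+SS^T)-f(A)$. For every $A\succ0$, every stream and every $0\le r<\ell$,*

$$
0\preceq\Delta-X\preceq\delta I,\qquad\delta\le\frac{\tau_r(\Delta)}{\ell-r},\qquad
\|\Delta-[X]_r\|_*\le\frac{\ell}{\ell-r}\,\tau_r(\Delta).
$$

*In particular, $\ell=\lceil r+r/\epsilon\rceil$ solves Problem 1 on $J=(0,\infty)$.*

*Proof.* The function $\psi$ is $x^{1-p}/p$ or $x$, so it is operator monotone. Apply Lemma 6, Theorem 5 with $K=1$, and Lemma 2. ∎

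The algorithm knows $\delta$, so it also certifies its own error. Since $[X]_r\succeq0$, the corrected root $A^p+[X]_r$ is positive definite.

### 4.2 Updating ($\alpha=1$) a general operator monotone function

In general $1/f'$ is not operator monotone, and we replace it by a minorant that is. The next lemma is a form of the known equivalence between quasi-concave functions and Pick functions (see Foiaş, Ong and Rosenthal, 1987). We include a proof.

**Lemma 8.** *Let $\psi_0:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\psi_0(x)/x$ nonincreasing. Then there is an operator monotone $\psi$ with $\psi_0/4\le\psi\le\psi_0$.*

*Proof.* The function $L=\log\psi_0$ is locally Lipschitz, and $\chi(t)=tL'(t)$ lies in $[0,1]$ almost everywhere. Define

$$
\tilde L(x)=\int_0^\infty\frac{L(xs)}{(1+s)^2}\,ds .
$$

The difference $L(xs)-L(x)$ lies between $0$ and $\log s$. The integral of $|\log s|/(1+s)^2$ over each of $(0,1)$ and $(1,\infty)$ is $\log2$. Hence $|\tilde L-L|\le\log2$.

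Differentiation gives $\tilde L'(x)=\int_0^\infty\chi(t)(x+t)^{-2}dt$, so

$$
\tilde L(x)=\tilde L(1)+\int_0^\infty\chi(t)\Big(\frac1{1+t}-\frac1{x+t}\Big)dt .
$$

For $\operatorname{Im}x>0$ the imaginary part of this expression lies in $[0,\arg x]\subset[0,\pi)$. By Löwner's theorem $e^{\tilde L}$ is operator monotone. Take $\psi=e^{\tilde L}/2$. ∎

**Theorem 9.** *If $K_+<\infty$, then Algorithm 1, with a suitable $\psi$ and $\ell=\lceil4K_+r(1+1/\epsilon)\rceil$, solves Problem 1 for $\alpha=+1$. Its output satisfies $0\preceq X\preceq\Delta$.*

*Proof.* Let $J'$ consist of $J$ and all points to its right, and define

$$
\psi_0(x)=\inf_{y\in J'}\frac{\max(1,x/y)}{f'(y)} .
$$

This function is nondecreasing, and $\psi_0(x)/x$ is nonincreasing. Taking $y=x$ shows that $\psi_0f'\le1$ on $J'$.

Now let $x\in J$. The terms with $y\ge x$ are at least $1/f'(x)$. The terms with $y\le x$ equal $x/\varphi(y)$, which is at least $1/(K_+f'(x))$. Thus $\psi_0f'\ge1/K_+$ on $J$, and the two monotonicity properties make $\psi_0$ positive everywhere. Lemma 8 now provides a $\psi$ to which Theorem 5 applies with $K=4K_+$. ∎

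### 4.3 Downdating ($\alpha=-1$)

For downdates we use ordinary Frequent Directions with a larger sketch. Section 5 shows that no deterministic method does better.

**Theorem 10.** *If $K_-<\infty$, run Algorithm 1 with $\psi\equiv1$ and $\ell=\lceil K_-r(1+1/\epsilon)\rceil$. Then $X=f(A)-f(A-SS^T)$ solves Problem 1 for $\alpha=-1$, and $0\preceq X\preceq\Delta$.*

*Proof.* Let $L=\sup_Jf'$, so that $f'\ge L/K_-$ on $J$. We have $B\preceq B+R=A-SS^T\preceq A$. Hence $Y=\Delta-X=f(B+R)-f(B)$ satisfies $0\preceq Y\preceq\Delta$. By (7),

$$
Y\preceq f(B+\delta I)-f(B)\preceq L\delta I .
$$

Comparing ordered eigenvalues gives $\operatorname{tr}Y\ge(L/K_-)\operatorname{tr}R=L\ell\delta/K_-$. Therefore $\tau_r(\Delta)\ge(\ell/K_--r)L\delta\ge(r/\epsilon)\|Y\|_2$. ∎

### 4.4 Updating ($\alpha=1$) inverse roots with randomization

For $f(x)=-x^{-p}$, Theorem 9 keeps $O(\kappa^pr/\epsilon)$ vectors. We can keep fewer if we also retain a small random sketch of the forgotten part. That sketch is used only for the inner matrices in the Sherman–Morrison–Woodbury formula.

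**Theorem 11.** *Let $f(x)=-x^{-p}$ with $0<p\le1$, let $J=[a,b]$, and set*

$$
\Lambda=\kappa^{p/(1+p)},\qquad \ell=r+\lceil16\Lambda r/(p\epsilon)\rceil .
$$

*There is a randomized algorithm that solves Problem 1 for $\alpha=+1$, with probability at least $2/3$ on each fixed stream, and stores $O(n\ell)+\operatorname{poly}(\kappa,\ell)$ numbers.*

*Proof.* By scaling, assume $J=[1,\kappa]$. Run Frequent Directions on the vectors $A^{-(1+p)/2}z_i$ and undo the weighting. By (7), this gives $ZZ^T=SS^T+R$ with

$$
0\preceq R\preceq\delta A^{1+p},\qquad\operatorname{tr}(A^{-1-p}R)=\ell\delta .\tag{8}
$$

Write $x^{-p}=\int(x+t)^{-1}d\nu(t)$, and set

$$
A_t=A+tI,\qquad G_t=(A_t+R)^{-1},\qquad D_t=A_t^{-1}-G_t,\qquad R_t=A_t^{-1/2}RA_t^{-1/2}.
$$

Then $D_t=A_t^{-1/2}R_t(I+R_t)^{-1}A_t^{-1/2}$.

*Step 1: a lower bound on the tail.* Since $R\preceq B\preceq\kappa I$, we have

$$
R/\kappa\preceq(R/\kappa)^{1/(1+p)}\preceq(\delta/\kappa)^{1/(1+p)}A .
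$$

Together with (8), this gives $R\preceq\gamma A$, and so $R_t\preceq\gamma I$, where

$$
\gamma=\min\{\delta\kappa^p,\ \delta^{1/(1+p)}\Lambda\}.
$$

Let $Y=A^{-p}-(A+R)^{-p}=\int D_t\,d\nu$ and $F=\int A_t^{-1}RA_t^{-1}d\nu$. Then $F/(1+\gamma)\preceq Y\preceq F$ and $Y\preceq\Delta$. Since $\int A_t^{-2}d\nu=pA^{-1-p}$, (8) gives $F\preceq p\delta I$ and $\operatorname{tr}F=p\ell\delta$. Hence

$$
\tau_r(\Delta)\ge\frac{p(\ell-r)\delta}{1+\gamma}.
$$

It therefore suffices to find $X$ with

$$
\|\Delta-X\|_2\le\frac{16\Lambda\delta}{1+\gamma}.\tag{9}
$$

If $\delta>1$, then $1+\gamma\le2\delta\Lambda$, and $X=0$ works because $\|\Delta\|_2\le1$. From now on assume $\delta\le1$.

*Step 2: removing $R$ from the outer factors.* Let $M_t=I+S^TG_tS$. The Sherman–Morrison–Woodbury formula gives

$$
\Delta-Y=\int G_tSM_t^{-1}S^TG_t\,d\nu .
$$

We compare this with $X_0=\int A_t^{-1}SM_t^{-1}S^TA_t^{-1}d\nu$. Since $SM_t^{-1}S^T\preceq G_t^{-1}$,

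$$
\int D_tSM_t^{-1}S^TD_t\,d\nu\preceq\int A_t^{-1/2}R_t^2(I+R_t)^{-1}A_t^{-1/2}d\nu\preceq\frac{\gamma}{1+\gamma}F\preceq\rho^2I,
$$

where $\rho^2=\delta\gamma/(1+\gamma)\le1$.

For a unit vector $v$, the numbers $(v^TX_0v)^{1/2}$ and $(v^T(\Delta-Y)v)^{1/2}$ are the $L^2(\nu)$ norms of $M_t^{-1/2}S^TA_t^{-1}v$ and $M_t^{-1/2}S^TG_tv$. By the last display they differ by at most $\rho$, and the second is at most $1$. Using also $\|Y\|_2\le\delta$, we obtain

$$
\|X_0\|_2\le4,\qquad\|\Delta-X_0\|_2\le\delta+3\rho.\tag{10}
$$

*Step 3: estimating $M_t$.* Let $Q$ be an orthonormal basis of the range of $S$. Put $s=1/(1+t)$ and $E_s=s^{-2}Q^TD_tQ$. Then

$$
M_t=I+S^TA_t^{-1}S-s^2S^TQE_sQ^TS,\tag{11}
$$

so only $E_s$ is unknown. We have

$$
s^{-2}D_t=(I+s(A-I))^{-1}R\,(I+s(A+R-I))^{-1}.
$$

Both outer factors have norm at most $1$ and are $\kappa$-Lipschitz in $s\in(0,1]$, and $\|R\|_2\le\kappa^2\delta$. So $E_s$ is $2\kappa^3\delta$-Lipschitz. With $q=\lceil8\kappa^4\rceil$, moving $s$ to the nearest of $1/q,2/q,\dots,1$ changes $E_s$ by at most $\delta/(4\kappa)$.

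Let $\Pi\in\mathbb R^{m\times n}$ be a CountSketch matrix. It is specified by $O(1)$ hash coefficients and satisfies, for fixed matrices $V$ and $W$,

$$
\mathbb E\,\|V^T\Pi^T\Pi W-V^TW\|_F^2\le\frac2m\|V\|_F^2\|W\|_F^2
$$

(see Woodruff, 2014, Section 2.1). For each grid point the algorithm maintains $H=\Pi R_t\Pi^T$. This is possible because $H$ is linear in $R$, and each increment of $R$ is known when it is discarded.

Fix a grid point. Let $V=A_t^{-1/2}Q$, $W=A_t^{-1/2}R^{1/2}$ and $w=\operatorname{tr}R\le\kappa^2\ell\delta$. None of these depends on $\Pi$. We have

$$
s^2E_s=V^TW(I+W^TW)^{-1}W^TV .
$$

Our estimate of this matrix is $(\Pi V)^TH(I+H)^{-1}\Pi V$, which equals the same expression with $\Pi V,\Pi W$ in place of $V,W$.

Note that $\|V\|_2^2\le s$, $\|V\|_F^2\le\ell s$ and $\|W\|_F^2\le sw$. Take $\zeta=1/(16\kappa^5\ell^2)$ and $m=\lceil12q/\zeta^2\rceil$. By Markov's inequality and a union bound, with probability at least $2/3$ the following holds at all grid points: sketching changes $V^TW$ by at most $\zeta s\sqrt{\ell w}$, and $W^TW$ by at most $\zeta sw$. Both inverses have norm at most $1$, and $\|V^TW\|_2\le s\sqrt w$. The error in $E_s$ is therefore at most

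$$
\zeta w(3\ell+w)\le4\zeta\kappa^4\ell^2\delta=\delta/(4\kappa).
$$

We now know every $E_s$ to within $\delta/(2\kappa)$. Substituting the estimates in (11) gives matrices $\tilde M_t$. Since $G_t\succeq(\kappa+t)^{-1}I\succeq(s^2/\kappa)I$, they satisfy $\pm(\tilde M_t-M_t)\preceq(\delta/2)M_t$. Hence $\pm(\tilde M_t^{-1}-M_t^{-1})\preceq\delta M_t^{-1}$. The output

$$
X=\int A_t^{-1}S\tilde M_t^{-1}S^TA_t^{-1}d\nu
$$

thus satisfies $\|X-X_0\|_2\le4\delta$, and (10) gives $\|\Delta-X\|_2\le5\delta+3\rho$.

Finally, $\delta\le1$ and $p\le1$ imply that $1+\gamma\le2\Lambda$ and

$$
(1+\gamma)\rho\le\sqrt{\delta\gamma}+\gamma\sqrt\delta\le\delta\kappa^{p/2}+\delta^{\frac12+\frac1{1+p}}\Lambda\le2\delta\Lambda .
$$

This proves (9). The sketches occupy $qm^2=\operatorname{poly}(\kappa,\ell)$ numbers. ∎

The additive term is large, and we have not tried to reduce it. The purpose of the theorem is to identify the coefficient of $n$.

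### 4.5 Costs

Step 2 of Algorithm 1 need not be solved exactly. By (6), any $\eta$ with $h(\eta)\ge\ell$ preserves admissibility, whatever the number of columns of $S$. This gives a fast implementation. As usual, we count an eigendecomposition of order $\ell$ as $O(\ell^3)$ operations.

**Proposition 12.** *Let $f(x)=\sqrt x$, let $A$ be diagonal, and let $\ell\le n$. The guarantees of Theorem 7 can be obtained with at most $5\ell$ columns and $O(nk\ell+n\ell^2\log(n\kappa))$ operations for the whole stream, where $\kappa=\lambda_{\max}(B)/\lambda_{\min}(A)$.*

*Proof.* Process $S$ only when it reaches $5\ell$ columns. If its rank is below $\ell$, compress it as in step 1. Otherwise let $M=2(A^{1/2}+\delta I)$ and $\mu=\lambda_{\min}(M)$, so that $N(\eta)=\eta(M+\eta I)$. Let $\eta_0$ be the largest number with

$$
\sum_j\min\big(1,\lambda_j(S^TM^{-1}S)/\eta_0\big)\ge\ell .
$$

Then $h(\eta)<\ell$ for $\eta>\eta_0$. Start from $\eta=\min(\eta_0,\mu)/2$, where $N(\eta)\preceq\eta_0M$ and hence $h(\eta)\ge\ell$. Double $\eta$ as long as $h(2\eta)\ge\ell$, and then perform steps 3 and 4. Since $N(2\eta)\preceq4N(\eta)$, the final value has $\ell\le h(\eta)<4\ell$. Fewer than $4\ell$ columns survive, so $S$ is processed at most $k/\ell$ times.

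Each evaluation of $h$ costs $O(n\ell^2)$. If $\eta_0\le\mu$, there is at most one doubling. Otherwise, $j$ doublings give $\eta=2^{j-1}\mu$, and step 4 multiplies $\mu$ by more than $2^j$. Since $\delta\le\operatorname{tr}\Delta/\ell$, the total growth of $\mu$ is by a factor of at most $1+n\sqrt\kappa$. This bounds the number of remaining doublings by $\log_2(1+n\sqrt\kappa)$. ∎

For nondiagonal $A$, applying $N(\eta)^{-1}$ is a shifted solve with $A^{1/2}$.

Forming an explicit factor of $[X]_r$ is a single update problem of rank $O(\ell)$. It can be given to the solver of Shmueli et al. (2022) or to the rational Krylov method of Beckermann et al. (2021). The cost and workspace of that solver are additional. Its errors do not accumulate, because its output is never fed back into the sketch.

## 5 Lower Bounds

### 5.1 Deterministic Algorithms

We prove a lower bound for the easier task of estimating $\|\Delta\|_{(r)}$ to within $\epsilon\tau_r(\Delta)$. If $X$ solves Problem 1, then $\|X\|_{(r)}$ is such an estimate. The same is true for any $X$ of rank at most $r$ with $\|\Delta-X\|_*\le(1+\epsilon)\tau_r(\Delta)$, by Mirsky's inequality $\sum_j|\sigma_j(\Delta)-\sigma_j(X)|\le\|\Delta-X\|_*$.

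We need the following consequence of the metric entropy bounds for the Grassmannian.

**Lemma 13** (Szarek, 1982; Pajor, 1998). *There is an absolute constant $0<\theta\le1/2$ with the following property. For $1\le m\le d/2$ there are at least $2^{m(d-m)}$ orthogonal projectors of rank $m$ on $\mathbb R^d$, any two of which satisfy $\|P-P'\|_F^2\ge4\theta m$.*

**Theorem 14.** *There is an absolute constant $c>0$ such that the following holds for all $f$, $J$, $\alpha$, all $\epsilon\le c$ and all $1\le r\le cn$. For some diagonal $A$, every deterministic one-pass algorithm that estimates $\|\Delta\|_{(r)}$ to within $\epsilon\tau_r(\Delta)$ uses at least*

$$
c\,n\min\{n,\ K_\alpha r/\epsilon\}\quad\text{bits.}
$$

*Proof.* Let $K=\min(K_\alpha,n)$, $d=n-r$ and $m=\lfloor\min(n/4,\,c_1Kr/\epsilon)\rfloor$. The absolute constant $c_1$ is fixed at the end. We then take $c$ small enough that $d\ge n/2$ and $\theta m\ge r$.

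For each projector in Lemma 13, feed the algorithm a scaled orthonormal basis of its range. We call this the prefix. If the algorithm has fewer than $mn/4$ bits, two projectors $P\ne P'$ lead to the same state.

The squared sines of the principal angles between their ranges sum to $\|P-P'\|_F^2/2\ge2\theta m$. So at least $\theta m\ge r$ of them are at least $\theta$. Let $u_j,u_j'$, for $j\le r$, be corresponding principal vectors, with $(u_j^Tu_j')^2\le1-\theta$. The planes $\operatorname{span}(u_j,u_j')$ are mutually orthogonal and invariant under both projectors. On the $j$th plane, $P=u_ju_j^T$ and $P'=u_j'u_j'^T$.

We append the same suffix to both prefixes, so the outputs agree. Let $\Gamma$ be the absolute difference of the two values of $\|\Delta\|_{(r)}$, and let $\tau$ be the larger value of $\tau_r(\Delta)$. Correctness requires $\Gamma\le2\epsilon\tau$. We will arrange that

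$$
\Gamma/\tau\ge c_2Kr/m\tag{12}
$$

for an absolute constant $c_2>0$. Taking $c_1<c_2/2$ then gives a contradiction. Below, $K_0$ is a sufficiently large absolute constant.

*Case 1: $K\le K_0$.* Take $A=xI$ with $x$ in the interior of $J$. Scale the prefixes by $\sqrt t$, and use the suffix $\sqrt t\,u_j$, $j\le r$. As $t\to0$, the matrix $\Delta/(tf'(x))$ converges to $P+\sum_ju_ju_j^T$ or to $P'+\sum_ju_ju_j^T$, uniformly over pairs of projectors.

The $r$ largest eigenvalues of the first limit equal $2$. Those of the second are $1+|u_j^Tu_j'|\le2-\theta/2$. Both limits have $\tau_r\le m$. For small $t$ we get $\Gamma/\tau\ge\theta r/(4m)$, which implies (12).

*Case 2: $K>K_0$ and $\alpha=+1$.* Choose $x<4y$, with $x,4y\in J$, such that $\varphi(x)\ge(K/2)\varphi(4y)$. By (2), $\varphi(x)\ge K\varphi(y)/8$ and $y\ge Kx/8$. Let $A=xI_r\oplus yI_d$. Scale the prefixes by $\sqrt y$, and use the suffix $\sqrt x\,e_j+\sqrt y\,u_j$, $j\le r$. All spectra lie in $[x,4y]$.

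The matrices $A$ and $B$ split into $r$ blocks on the spaces $\operatorname{span}(e_j,u_j,u_j')$, and a remainder. Let $v$ be $u_j$ or $u_j'$, according to the prefix, and let $\xi=(u_j^Tv)^2$. The smallest eigenvalue $\mu_j\in(x,2x]$ of the $j$th block of $B$ satisfies the secular equation

$$
\frac{x}{\mu_j-x}=1+\frac{\xi y}{2y-\mu_j}+\frac{(1-\xi)y}{y-\mu_j}=2-\frac\xi2+O(1/K).
$$

For $P$ we have $\xi=1$, and for $P'$ we have $\xi\le1-\theta$. So $\mu_j$ is larger for $P$ by at least $\theta x/7$. By (2), $f(\mu_j)$ is larger by at least $\theta\varphi(x)/28$.

By Weyl's inequality, the $j$th block of $\Delta$ has norm at least $f(\mu_j)-f(x)$. The other two eigenvalues of the block of $B$ exceed $y$ by at most $x+2y$ in total. Hence the block of $\Delta$ has trace at most $f(\mu_j)-f(x)+3\varphi(y)$. On the remainder, $\Delta$ has $m-r$ nonzero eigenvalues, each equal to $f(2y)-f(y)\le\varphi(y)$. For both streams, therefore,

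$$
0\le\|\Delta\|_{(r)}-\sum_{j\le r}\big(f(\mu_j)-f(x)\big)\le4r\varphi(y),\qquad\tau_r(\Delta)\le3m\varphi(y).
$$

Thus $\Gamma\ge r\varphi(y)(\theta K/224-4)$, which implies (12).

*Case 3: $K>K_0$ and $\alpha=-1$.* Choose $x<y$ in $J$ with $f'(x)\ge(K/2)f'(y)$. By (2), $y/x\ge\sqrt{K/2}$. Let $A=yI$. Scale the prefixes by $\sqrt x$, and use the suffix $\sqrt{y-3x}\,u_j$, $j\le r$. All spectra lie in $[2x,y]$.

All but $r$ eigenvalues of $B$ are at least $y-x\ge y/2$, and at most $m+r$ differ from $y$. Hence $\tau\le mxf'(y/2)\le4mxf'(y)$.

The $r$ smallest eigenvalues come one from each plane. With $\xi$ as in Case 2, the corresponding block of $B$ is

$$
\begin{pmatrix}(3-\xi)x&-x\sqrt{\xi(1-\xi)}\\-x\sqrt{\xi(1-\xi)}&y-(1-\xi)x\end{pmatrix}.
$$

For $P$ its smaller eigenvalue is $2x$. For $P'$ it is $(3-\xi)x-O(x^2/y)$, which lies in $[(2+\theta/2)x,\,3x]$. So $\Gamma\ge r(\theta x/2)f'(3x)\ge\theta Krxf'(y)/36$, which implies (12). ∎

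Since $n^2$ numbers always suffice, Theorem 14 matches Theorems 9 and 10 in all parameters, with constants that do not depend on $f$.

### 5.2 Randomized Algorithms

**Theorem 15.** *There is an absolute constant $c>0$ such that the following holds for $\alpha=+1$, all $\epsilon\le c$ and all $1\le r\le cn$. For some diagonal $A$, every randomized algorithm that solves Problem 1 with probability at least $2/3$ uses at least*

$$
c\,n\min\{n,\ \Lambda r/\epsilon\}\quad\text{bits.}
$$

*One can take $\Lambda=\sqrt{K_+}$ for every $f$ and $J$. For $f(x)=-x^{-p}$ on $J=[a,b]$, one can also take $\Lambda=p\,\kappa^{p/(1+p)}$.*

*Proof.* Let $m\le n/4$. Split $\mathbb R^n$ into the span of orthonormal vectors $e,h_1,\dots,h_m$ and its orthogonal complement $\mathcal U$. Let $u_1,\dots,u_m$ be a uniformly random orthonormal frame in $\mathcal U$.

We will construct a prefix that depends on the frame and, for each $i$, a suffix and a unit vector $v_i$ that do not. For the stream with the $i$th suffix they will satisfy

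$$
\operatorname{proj}_{\mathcal U}(\Delta v_i)=s\,u_i,\qquad\tau_1(\Delta)\le m\tau,\tag{13}
$$

where $s,\tau>0$ do not depend on $m$ or on the frame.

*Reduction to (13).* Take $m=\lfloor\min(n/4,\ sr/(2\epsilon\tau))\rfloor$. A correct output then has error at most $s/2$. Normalizing $\operatorname{proj}_{\mathcal U}(Xv_i)$ gives a unit vector whose inner product with $u_i$ is at least $1/2$. For every $i$, such a vector can thus be computed with probability at least $2/3$ from the state $\mathcal M$ after the prefix and the algorithm's random bits $\mathcal R$.

Given $u_1,\dots,u_{i-1}$, the vector $u_i$ is uniform on the unit sphere of a space of dimension at least $n/2$. A guess made without $\mathcal M$ succeeds with probability at most $e^{-n/16}$, by the standard bound for spherical caps. Fano's inequality gives

$$
I(\mathcal M;u_i\mid u_1,\dots,u_{i-1},\mathcal R)\ge n/24-1 .
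$$

By the chain rule, the state has at least $m(n/24-1)$ bits. It remains to achieve (13) with $s/\tau\ge1/2$ and $s/\tau=\Omega(\min(\Lambda,n))$. We use the better of two constructions.

*First construction.* Let $A=xI$, with $x$ and $x+2t$ in $J$ and $t>0$. Use the prefix $\sqrt t(u_j+h_j)$, $j\le m$, no suffix, and $v_i=h_i$. Then (13) holds with $\tau=f(x+2t)-f(x)$ and $s=\tau/2$. This settles the case of bounded $\Lambda$.

*Second construction.* Take $x\le y\le w$ with $[x,5w]\subseteq J$ and $f'(w)\le f'(x)/2$, and take $0<\beta\le1$. Let $A$ equal $y$ on the span of the $h_j$, and $x$ on its complement. Use the prefix $\sqrt{\beta x}\,u_j+\sqrt w\,h_j$, $j\le m$, the suffix $\sqrt x\,e+\sqrt w\,h_i$, and $v_i=-e$.

The matrix $B$ is block diagonal, with spectrum in $[x,5w]$. In the basis $(e,h_i,u_i)$ its $i$th block is

$$
B_i=\begin{pmatrix}2x&\sqrt{xw}&0\\\sqrt{xw}&y+2w&\sqrt{\beta xw}\\0&\sqrt{\beta xw}&(1+\beta)x\end{pmatrix}.
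$$

By (1) and Cramer's rule, the first part of (13) holds with

$$
s=\int\frac{\sqrt\beta\,xw}{\det(B_i+tI)}\,d\nu(t).
$$

Hadamard's inequality gives $\det(B_i+tI)\le12(x+t)^2(w+t)$. Moreover,

$$
\frac1{(x+t)^2}-\frac1{(w+t)^2}\le\frac{2w}{(x+t)^2(w+t)} .
$$

It follows that

$$
s\ge\frac{\sqrt\beta\,x}{24}\big(f'(x)-f'(w)\big)\ge\frac{\sqrt\beta\,\varphi(x)}{48}.
$$

Next we bound the tail. For $j\ne i$, the vector $u_j-\sqrt{\beta x/w}\,h_j$ is orthogonal to the whole stream. For $j=i$ the same is true after adding $\sqrt\beta\,e$. The Rayleigh quotients of these vectors show that each of the $m$ blocks of $B$ has smallest eigenvalue at most $x(1+\beta y/w)$. So the smallest and largest eigenvalues of each block together contribute at most

$$
\tau:=\varphi(x)\beta y/w+f(5w)-f(y)
$$

to $\operatorname{tr}\Delta$. The only other contribution is $f(\mu)-f(x)$, where $\mu$ is the middle eigenvalue of $B_i$. By Weyl's inequality this is at most $\sigma_1(\Delta)$. Hence $\tau_1(\Delta)\le m\tau$, and (13) holds.

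For general $f$, let $K=\min(K_+,n^2)$. We may assume $K\ge20$. Choose $x<5y$, with $x,5y\in J$, such that $\varphi(x)\ge(K/2)\varphi(5y)$. Set $w=y$ and $\beta=\varphi(y)/\varphi(x)$. By (2), $x\le y$ and $\beta\le10/K\le1/2$, so $f'(w)\le f'(x)/2$. Now $\tau\le5\beta\varphi(x)$, and therefore $s/\tau\ge\sqrt{K/10}/240$.

For $f(x)=-x^{-p}$, scale so that $J=[1,\kappa]$. We may assume $\kappa\ge10$. Take $x=\beta=1$, $w=\kappa/5$ and $y=w^{1/(1+p)}$. Then $s\ge p/48$ and $\tau\le2y^{-p}$, so $s/\tau\ge p(\kappa/5)^{p/(1+p)}/96$. ∎

For fixed $p$ and large $n$, this matches Theorem 11. Combining it with Theorem 9 gives a dichotomy for streams with no promise on the spectrum.

**Corollary 16.** *Let $J=(0,\infty)$ and $\alpha=+1$. If there is a constant $K$ with $xf'(x)\le Kyf'(y)$ for all $x\le y$, then Problem 1 can be solved deterministically with $O(Knr/\epsilon)$ numbers. Otherwise it requires $\Omega(n^2)$ bits, even for randomized algorithms, $r=1$ and a small constant $\epsilon$.*

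## 6 Applications

### 6.1 Preconditioned Second-Order Optimization

Shampoo (Gupta, Koren and Singer, 2018) uses fourth roots of matrices $L_t=A+\sum_{s\le t}G_sG_s^T$, where the $G_s$ are gradients and $A$ is a multiple of the identity. Theorem 7 allows any $A$, such as a coordinatewise scaling or a preconditioner from an earlier run.

Feed the columns of the $G_s$ to Algorithm 1 with $f(x)=x^{1/4}$, and let $P_t=A^{1/4}+X$. Then $P_t\preceq L_t^{1/4}\preceq P_t+\delta I$ at every step. For any damping parameter $\lambda>0$ it follows that

$$
(L_t^{1/4}+\lambda I)^{-1}\preceq(P_t+\lambda I)^{-1}\preceq(1+\delta/\lambda)(L_t^{1/4}+\lambda I)^{-1}.
$$

The memory does not grow with $t$. Since the algorithm is deterministic, the bound remains valid when the gradients depend on earlier preconditioners.

### 6.2 Sampling from a Multivariate Normal Distribution

Suppose that a covariance matrix $B=A+ZZ^T$ is accumulated from a stream. Let $X$ be the output of Theorem 7 for the square root, and let $\xi$ be a standard normal vector. The root mean square distance between $(A^{1/2}+X)\xi$ and the exact sample $B^{1/2}\xi$ is

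$$
\|\Delta-X\|_F\le\big(\delta\operatorname{tr}(\Delta-X)\big)^{1/2}\le\frac{\sqrt\ell}{\ell-r}\,\tau_r(\Delta).
$$

This also bounds the 2-Wasserstein distance between the two distributions.

### 6.3 Polar Decomposition and ZCA Whitening

If rows $z_i^T$ are appended to a data matrix with Gram matrix $A$, the symmetric polar factor becomes $B^{1/2}$. Theorem 7 tracks it without storing the new rows.

Whitening requires $B^{-1/2}$, for which Section 5 rules out a condition-free solution of Problem 1. A relative error is often enough, however. With $f(x)=\log x$, Algorithm 1 is Frequent Directions applied to $A^{-1/2}z_i$, and (5) gives $\tilde B\preceq B\preceq e^\delta\tilde B$ for $\tilde B=A+SS^T$. Multiplying data of covariance $B$ by $\tilde B^{-1/2}$ therefore yields a covariance with spectrum in $[1,e^\delta]$, where

$$
\delta\le\frac{\tau_r(\log B-\log A)}{\ell-r}.
$$
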